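# A Canonical Model for Analytic Tableaux in Justification Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short semantic proof that Ghari's analytic tableaux are complete with respect to Mkrtychev models. It covers every constant specification and every logic of his family that has neither of the axioms jD and jB, where jD is not counted if jT is present. For each remaining logic we show that the completeness theorem, as he stated it, fails for some constant specification. The same proof establishes it once more terms are admitted in the restricted rules. The construction also gives his cut elimination theorem, with the application rule kept restricted, for all the logics and all constant specifications.

## 1 Introduction

Justification logics replace the modal formula $\Box B$ by formulas $t:B$, in which the term $t$ names a reason for $B$. They descend from Artemov's Logic of Proofs $\mathsf{LP}$ [1]. We consider the logics obtained from the basic system $\mathsf J$ by adding some of the axioms jT, jD, j4, jB and j5, with a semantics that goes back to Mkrtychev [8].

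Cut-free systems for $\mathsf{LP}$ were studied semantically by Fitting [4] and Renne [9], but their rule for application introduces an arbitrary formula. Finger [3] used instead a forward rule $(T\cdot)$, together with the analytic cut $(PB)$ of D'Agostino and Mondadori [2]. Ghari [5] extended this approach to a system $\mathsf{JL}^{\mathcal T}$ for each of the logics above, and stated that all these systems are complete [5, Theorem 3.6]. His argument starts from completeness of the Hilbert systems and simulates Hilbert proofs using cut. It then removes the cuts by a double induction, with separate reductions for the various pairs of rules. The later systems of Ghari [6] and Steenbergen [11] are also treated by cut elimination.

Our aim is to replace this argument by one countermodel construction, which needs neither completeness of the Hilbert systems nor cut reductions. The stated theorem is false for some of the logics, so it cannot be proved in full generality. We obtain the following.

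- Completeness of $\mathsf{JL}^{\mathcal T}$ for all constant specifications holds exactly for $\mathsf{J}$, $\mathsf{J4}$, $\mathsf{J5}$, $\mathsf{J45}$, $\mathsf{JT}$, $\mathsf{LP}$, $\mathsf{JT5}$ and $\mathsf{JT45}$, with validity defined as in [5] (Theorems 3.3 and 3.4).
- Cut elimination, with $(T\cdot)$ restricted, holds for every logic and every constant specification (Theorem 3.2).
- For jB without jD, completeness is restored by admitting the terms of the constant specification. For jD it is restored by admitting all terms, or finitely many if the constant specification is finite (Theorem 3.5).

We start from the evidence function $\mathcal E(t)=\{B\mid \neg t:B\notin\Gamma\}$ of a maximal consistent set $\Gamma$. Ghari uses it for his non-analytic tableaux [5, Section 3.1], in the line of [4, 9]. We make two changes. A term outside the root is evidence for everything. A term inside the root can be evidence for an implication only if $\Gamma$ says that some term justifies it. Each instance of the application condition is then either trivial or a permitted use of $(T\cdot)$. The general method of proving analyticity by extending a partial valuation is known; see Lahav and Zohar [7].

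## 2 Justification logics

We follow the definitions of [5]. *Terms* are formed from variables $x,y,\dots$ and constants $c,c_1,\dots$ by the binary operations $\cdot$ and $+$, and by those of the unary operations $!$, $\bar?$, $?$ that appear in the axioms of the logic. *Formulas* are given by
$$B::=p\mid\bot\mid\neg B\mid B\to B\mid t:B .$$
Negation is primitive, and $\neg t:B$ means $\neg(t:B)$.

We write $Tm$ and $Fm$ for the sets of all terms and all formulas. If $X$ is a formula or a set of formulas, $Sub(X)$ is the set of its ordinary subformulas, where $B$ counts as a subformula of $t:B$. The set of terms occurring in $X$, subterms included, is $Tm(X)$.

**Definition 2.1.** The axioms of $\mathsf J$ are the propositional tautologies and

- **Sum.** $s:B\to(s+t):B$ and $t:B\to(s+t):B$,
- **jK.** $s:(B\to C)\to(t:B\to(s\cdot t):C)$.

A logic $\mathsf{JL}$ is specified by listing some of the following further axioms:

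- **jT.** $t:B\to B$,
- **jD.** $t:\bot\to\bot$,
- **j4.** $t:B\to{!t}:t:B$,
- **jB.** $\neg B\to\bar?t:\neg t:B$,
- **j5.** $\neg t:B\to{?t}:\neg t:B$.

Every instance of jD is an instance of jT, so we never list the two together. Thus "$\mathsf{JL}$ has jD" implies that it does not have jT. The logic $\mathsf{JT4}$ is $\mathsf{LP}$.

**Definition 2.2.** A *constant specification* $\mathcal{CS}$ is a set of formulas $c_n:\dots:c_1:B$, with $n\ge1$ and $B$ an axiom instance, that is closed under deleting the leading constant when $n\ge2$. The theorems of $\mathsf{JL}_{\mathcal{CS}}$ are obtained from the axioms and $\mathcal{CS}$ by Modus Ponens.

**Definition 2.3.** A *structure* $\mathcal M=(\mathcal E,\mathcal V)$ consists of a map $\mathcal E:Tm\to2^{Fm}$ and a valuation $\mathcal V$ of the propositional variables. Truth is classical for $p,\bot,\neg,\to$, and
$$\mathcal M\Vdash t:B\iff B\in\mathcal E(t)\text{ and, if }\mathsf{JL}\text{ has jT, also }\mathcal M\Vdash B .$$
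A *$\mathsf{JL}_{\mathcal{CS}}$-model* is a structure satisfying $\mathcal E1$–$\mathcal E3$ and those of $\mathcal E4$–$\mathcal E7$ that belong to axioms of $\mathsf{JL}$:

- $\mathcal E1$. If $B\to C\in\mathcal E(s)$ and $B\in\mathcal E(t)$, then $C\in\mathcal E(s\cdot t)$.
- $\mathcal E2$. $\mathcal E(s)\cup\mathcal E(t)\subseteq\mathcal E(s+t)$.
- $\mathcal E3$. If $c:B\in\mathcal{CS}$, then $B\in\mathcal E(c)$.
- $\mathcal E4$ (jD). $\bot\notin\mathcal E(t)$.
- $\mathcal E5$ (j4). If $B\in\mathcal E(t)$, then $t:B\in\mathcal E(!t)$.
- $\mathcal E6$ (jB). If $\mathcal M\not\Vdash B$, then $\neg t:B\in\mathcal E(\bar?t)$.
- $\mathcal E7$ (j5). If $B\notin\mathcal E(t)$, then $\neg t:B\in\mathcal E(?t)$.

A formula is *$\mathsf{JL}_{\mathcal{CS}}$-valid* if all $\mathsf{JL}_{\mathcal{CS}}$-models make it true.

In the presence of jT, condition $\mathcal E7$ does not make j5 true: take $\mathcal V(p)=0$, $\mathcal E(?x)=\emptyset$, and $\mathcal E(t)=Fm$ for all other $t$. We keep Definition 2.3 as it is in [5], but we also use the following condition, which coincides with $\mathcal E7$ when jT is absent.

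- $\mathcal E7^+$ (j5). If $\mathcal M\not\Vdash t:B$, then $\neg t:B\in\mathcal E(?t)$.

**Lemma 2.1.** *In any structure, the conditions $\mathcal E1$, $\mathcal E2$, $\mathcal E4$, $\mathcal E5$, $\mathcal E6$, $\mathcal E7^+$ imply the truth of jK, Sum, jD, j4, jB, j5, respectively. If $\mathsf{JL}$ has jT, then jT is true in every structure.*

*Proof.* Without jT, each condition says precisely that its axiom is true. With jT, the truth clause gives jT itself. In that case we must also check that the formula justified in the consequent of each axiom is true whenever the antecedents are. This is immediate for Sum, j4 and j5, and follows by Modus Ponens for jK. For jB, if $B$ is false then so is $t:B$. ∎

## 3 Tableaux

The proofs of completeness and cut elimination are in Section 3.1, where the restricted rules range over a fixed set $\Sigma$ of formulas. Section 3.2 specializes $\Sigma$ to obtain the systems of [5], and Section 3.3 gives choices of $\Sigma$ that cover jD and jB.

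### 3.1 $\Sigma$-tableaux

The rules are those of [5, Section 3.2], whose propositional part is Smullyan's [10]. A vertical bar separates branches. Every logic has the rules
$$\frac{\neg\neg B}{B}\,(F\neg)\qquad\frac{\neg(B\to C)}{B,\ \neg C}\,(F{\to})\qquad\frac{B\to C}{\neg B\mid C}\,(T{\to})\qquad\frac{}{B\mid\neg B}\,(PB)$$
$$\frac{\neg(s+t):B}{\neg s:B}\,(F{+_L})\qquad\frac{\neg(s+t):B}{\neg t:B}\,(F{+_R})\qquad\frac{s:(B\to C)\quad t:B}{(s\cdot t):C}\,(T\cdot)$$
The axioms jT, jD, j4, jB, j5 contribute, in this order,
$$\frac{t:B}{B}\,(T{:})\qquad\frac{t:\bot}{\bot}\,(T{:_\bot})\qquad\frac{\neg{!t}:t:B}{\neg t:B}\,(F!)\qquad\frac{\neg\bar?t:\neg t:B}{B}\,(F\bar?)\qquad\frac{\neg{?t}:\neg t:B}{t:B}\,(F?)$$

In a *$\Sigma$-tableau*, $(PB)$ requires $B\in\Sigma$, and $(T\cdot)$ requires that both premises and the conclusion lie in $\Sigma$. The rule $(cut)$ is $(PB)$ without its restriction. Adding $(cut)$ leaves the restriction on $(T\cdot)$ in force.

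A branch, or a set of formulas, is *closed* if it contains $\bot$, a formula and its negation, or the negation of a member of $\mathcal{CS}$. Otherwise it is *open*. A tableau is closed if all its branches are. A *proof* of $A$ is a finite closed tableau that starts with $\neg A$.

A *Boolean valuation* assigns truth values to all formulas and respects $\bot,\neg,\to$. It treats the formulas $t:B$ as atoms.

**Lemma 3.1 (Soundness).** *Let a Boolean valuation satisfy $\mathcal{CS}$, all axioms of $\mathsf{JL}$ other than jK, and the instances of jK for which $s:(B\to C)$, $t:B$ and $(s\cdot t):C$ lie in $\Sigma$. Then it satisfies every formula that has a $\Sigma$-tableau proof, even one using $(cut)$.*

*Proof.* Each justification rule restates one of these axioms or its contrapositive. Hence every rule extends a branch of true formulas to at least one branch of true formulas. Such a branch is open, so no tableau starting with a true formula is closed. ∎

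**Definition 3.1.** Let $\Theta$ be a set of terms closed under subterms. A set $\Sigma$ of formulas is *$\Theta$-adequate* if:

- (A1) $\mathcal{CS}\subseteq\Sigma$ and $Sub(\Sigma)=\Sigma$;
- (A2) if $(s+t):B\in\Sigma$, then $s:B$ and $t:B$ lie in $\Sigma$;
- (A3) if $B\to C\in\Sigma$ and $s\cdot t\in\Theta$, then $s:(B\to C)$, $t:B$ and $(s\cdot t):C$ lie in $\Sigma$.

For the rest of Section 3.1, fix a $\Theta$-adequate set $\Sigma$ and a formula $A\in\Sigma$. Put $\Sigma^\pm=\Sigma\cup\{\neg B\mid B\in\Sigma\}$.

**Lemma 3.2 (Subformula property).** *If the premises of a $\Sigma$-tableau rule lie in $\Sigma^\pm$, so do its conclusions. In particular, a $\Sigma$-tableau proof of $A$ contains only formulas of $\Sigma^\pm$.*

*Proof.* For $(PB)$ and $(T\cdot)$ this is the restriction. For any other rule, delete the leading negation of the premise, if it has one. The resulting formula $H$ lies in $\Sigma$ by (A1). The sum rules are now covered by (A2). The remaining rules produce only subformulas of $H$ and their negations. ∎

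**Lemma 3.3.** *If $A$ has no $\Sigma$-tableau proof, then $\neg A$ belongs to an open set $\Gamma\subseteq\Sigma^\pm$ that is saturated: whenever the premises of a permitted rule instance lie in $\Gamma$, so do all conclusions on one of its branches.*

*Proof.* Call a set consistent if no closed $\Sigma$-tableau starts with a finite subset of it. By Zorn's lemma, $\{\neg A\}$ extends to a maximal consistent subset $\Gamma$ of $\Sigma^\pm$. Clearly $\Gamma$ is open.

Suppose that a rule instance violates saturation. By Lemma 3.2 and maximality, $\Gamma\cup\Delta$ is inconsistent for the set $\Delta$ of conclusions on each of its branches. Choose closed tableaux witnessing this. Start with the premises of the rule and the finitely many members of $\Gamma$ used in these tableaux, apply the rule, and repeat the chosen tableaux on its branches. The result is a closed $\Sigma$-tableau, contrary to the consistency of $\Gamma$. ∎

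Fix such a set $\Gamma$. By $(PB)$ and openness,
$$B\in\Gamma\iff\neg B\notin\Gamma\qquad\text{for all }B\in\Sigma. \tag{1}$$
In particular $\mathcal{CS}\subseteq\Gamma$.

**Definition 3.2.** A formula $B$ is *idle* if it is an implication or $\bot$, and no formula $r:B$ belongs to $\Gamma$. For a set $U$ of terms closed under subterms, the *canonical structure* $\mathcal M_U=(\mathcal E,\mathcal V)$ has $\mathcal V(p)=1$ iff $p\in\Gamma$, and
$$\mathcal E(t)=\begin{cases}\{B\mid \neg t:B\notin\Gamma\text{ and }B\text{ is not idle}\}&\text{if }t\in U,\\ Fm&\text{if }t\notin U.\end{cases}$$

Since $\Gamma$ is open, for every term $t$ we have
$$t:B\in\Gamma\ \Longrightarrow\ B\in\mathcal E(t). \tag{2}$$

**Lemma 3.4 (Truth Lemma).** *Let $Tm(H)\subseteq U$. If $H\in\Gamma$ then $\mathcal M_U\Vdash H$, and if $\neg H\in\Gamma$ then $\mathcal M_U\not\Vdash H$.*

*Proof.* We use induction on $H$. For $p$ and $\bot$, use the definition of $\mathcal V$ and openness. For negations and implications, use the induction hypothesis and saturation under $(F\neg)$, $(F{\to})$ and $(T{\to})$.

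Let $H=t:B$, so that $t\in U$. If $H\in\Gamma$, then $B\in\mathcal E(t)$ by (2). When jT is present, $(T{:})$ also gives $B\in\Gamma$, so $B$ is true. Thus $H$ is true. If $\neg H\in\Gamma$, then $B\notin\mathcal E(t)$, so $H$ is false. ∎

**Lemma 3.5.** *Among the conditions that apply to $\mathsf{JL}$, the structure $\mathcal M_U$ satisfies*

1. *$\mathcal E1$, if $U=\Theta$;*
2. *$\mathcal E2$, $\mathcal E3$, $\mathcal E5$ and $\mathcal E7$, always;*
3. *$\mathcal E4$, if $U=Tm$;*
4. *$\mathcal E6$ and $\mathcal E7^+$, if $Tm(\Sigma)\subseteq U$.*

*Proof.* For $\mathcal E1$, let $B\to C\in\mathcal E(s)$ and $B\in\mathcal E(t)$. We may assume $s\cdot t\in\Theta$, since otherwise $\mathcal E(s\cdot t)=Fm$. Then $s,t\in\Theta$. So $B\to C$ is not idle, and some $r:(B\to C)$ lies in $\Gamma\subseteq\Sigma^\pm$. By (A1), $B\to C\in\Sigma$. By (A3), the formulas $s:(B\to C)$, $t:B$ and $(s\cdot t):C$ lie in $\Sigma$. The negations of the first two are not in $\Gamma$, so these two are in $\Gamma$ by (1). Now $(T\cdot)$ puts the third in $\Gamma$, and (2) gives $C\in\mathcal E(s\cdot t)$.

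For $\mathcal E2$, let $B\notin\mathcal E(s+t)$. Then $s,t\in U$, and either $B$ is idle or the sum rules put $\neg s:B$ and $\neg t:B$ in $\Gamma$. In both cases $B\notin\mathcal E(s)\cup\mathcal E(t)$.

Condition $\mathcal E3$ follows from $\mathcal{CS}\subseteq\Gamma$ and (2).

For $\mathcal E4$, the rule $(T{:_\bot})$ and openness show that $\bot$ is idle.

We prove the remaining conditions by contraposition, noting that $t:B$ and $\neg t:B$ are never idle.

For $\mathcal E5$, let $t:B\notin\mathcal E(!t)$. Then $t\in U$ and $\neg{!t}:t:B\in\Gamma$. By $(F!)$ we have $\neg t:B\in\Gamma$, so $B\notin\mathcal E(t)$.

For $\mathcal E6$, let $\neg t:B\notin\mathcal E(\bar?t)$. Then $\neg\bar?t:\neg t:B\in\Gamma$, so $B\in\Gamma$ by $(F\bar?)$. Since $Tm(B)\subseteq Tm(\Sigma)\subseteq U$, the Truth Lemma shows that $B$ is true.

For $\mathcal E7$, let $\neg t:B\notin\mathcal E(?t)$. In the same way $(F?)$ gives $t:B\in\Gamma$, so $B\in\mathcal E(t)$ by (2). If $Tm(\Sigma)\subseteq U$, then $t:B$ is true by the Truth Lemma, which proves $\mathcal E7^+$. ∎

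**Theorem 3.1 (Completeness).** *Let $\Sigma$ be $\Theta$-adequate, with $A\in\Sigma$ and $Tm(A)\subseteq\Theta$. If $\mathsf{JL}$ has jB, assume $Tm(\Sigma)\subseteq\Theta$. If it has jD, assume $\Theta=Tm$. If $A$ is $\mathsf{JL}_{\mathcal{CS}}$-valid, then it has a $\Sigma$-tableau proof.*

*Proof.* If $A$ has no proof, take $\Gamma$ from Lemma 3.3. Then $\mathcal M_\Theta$ is a $\mathsf{JL}_{\mathcal{CS}}$-model by Lemma 3.5, and it falsifies $A$ by the Truth Lemma. ∎

**Theorem 3.2 (Cut Elimination).** *Let $\mathsf{JL}$ and $\mathcal{CS}$ be arbitrary, let $\Sigma$ be $\Theta$-adequate, and let $A\in\Sigma$. If $A$ has a $\Sigma$-tableau proof using $(cut)$, with $(T\cdot)$ still restricted to $\Sigma$, then it has one without $(cut)$.*

*Proof.* Suppose that $A$ has no proof without $(cut)$. Take $\Gamma$ from Lemma 3.3 and consider $\mathcal M_{Tm}$. By Lemmas 3.5 and 2.1, it satisfies all axioms other than jK. By (1) and the Truth Lemma, a member of $\Sigma$ is true exactly when it lies in $\Gamma$. Hence $\mathcal{CS}$ is true and $A$ is false. By saturation under $(T\cdot)$, the instances of jK required in Lemma 3.1 are true as well. That lemma shows that $A$ has no proof using $(cut)$. ∎

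**Remark 3.1.** Suppose that $Tm(\Sigma)\subseteq\Theta$ is assumed in Theorem 3.1 also for $\mathsf{JT5}$ and $\mathsf{JT45}$. Then $\mathcal M_\Theta$ satisfies $\mathcal E7^+$ whenever j5 is present. It therefore satisfies all axioms and, by $\mathcal E3$, all of $\mathcal{CS}$. So validity can then be replaced in the theorem by provability in $\mathsf{JL}_{\mathcal{CS}}$. By Lemma 3.1 for the set $Fm$, it can also be replaced by tableau provability with no rule restricted.

### 3.2 $\mathsf{JL}^{\mathcal T}$-tableaux

The following is a condensed form of [5, Definition 3.3].

**Definition 3.3.** The relation $H\preceq B$, read "$H$ is a $\mathsf{JL}_{\mathcal{CS}}$-subformula of $B$", is the least transitive relation such that

- (a) $H\preceq B$ whenever $H\in Sub(\{B\}\cup\mathcal{CS})$;
- (b) if $H\preceq B$ and $t\in Tm(B)$, then $t:H\preceq B$.

Let $S_A=\{H\mid H\preceq\neg A\}$. A *$\mathsf{JL}^{\mathcal T}_{\mathcal{CS}}$-tableau proof* of $A$ is an $S_A$-tableau proof of $A$.

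**Lemma 3.6.**

1. *$S_A$ contains $A$ and is $Tm(A)$-adequate.*
2. *Every term and every implication occurring in $S_A$ occurs in $A$ or in $\mathcal{CS}$.*
3. *If $H\in S_A$ contains a propositional variable $p$ that does not occur in $\mathcal{CS}$, then $Tm(H)\subseteq Tm(A)$.*

*Proof.* Clause (a) and transitivity give $A\in S_A$ and (A1). By (a) and (b), both $s:B$ and $t:B$ are $\preceq(s+t):B$, which gives (A2). Condition (A3) follows from (A1) and (b).

For parts 2 and 3, consider these two relations between $H$ and $B$:

- every term and every implication occurring in $H$ occurs in $B$ or in $\mathcal{CS}$;
- if $p$ occurs in $H$, then $p$ occurs in $B$ and $Tm(H)\subseteq Tm(B)$.

Each is transitive and satisfies (a) and (b), so each contains $\preceq$. ∎

By part 1, Lemma 3.2 and Theorem 3.2 give the subformula property and cut elimination for every system $\mathsf{JL}^{\mathcal T}_{\mathcal{CS}}$.

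**Theorem 3.3 (Completeness).** *A $\mathsf{JL}_{\mathcal{CS}}$-valid formula $A$ has a $\mathsf{JL}^{\mathcal T}_{\mathcal{CS}}$-tableau proof in each of the following cases:*

1. *$\mathsf{JL}$ has neither jD nor jB, and $\mathcal{CS}$ is arbitrary;*
2. *$\mathsf{JL}$ does not have jD, and $Tm(\mathcal{CS})\subseteq Tm(A)$;*
3. *$\mathsf{JL}$ is arbitrary, and for every axiom instance $B$ some $c:B$ lies in $\mathcal{CS}$.*

*Proof.* Apply Theorem 3.1 with $\Sigma=S_A$. In cases 1 and 2 take $\Theta=Tm(A)$. In case 2, Lemma 3.6(2) gives $Tm(S_A)\subseteq\Theta$. In case 3, every formula $B$ is a subformula of some $c:(B\to B)\in\mathcal{CS}$. Hence $S_A=Fm$, and we take $\Theta=Tm$. ∎

No further logic can be added to case 1.

**Theorem 3.4.** *If $\mathsf{JL}$ has jD or jB, then for some $\mathcal{CS}$ with at most one element there is a $\mathsf{JL}_{\mathcal{CS}}$-valid formula with no $\mathsf{JL}^{\mathcal T}_{\mathcal{CS}}$-tableau proof.*

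*Proof.* Suppose that $\mathsf{JL}$ has jD. Let $\mathcal{CS}=\emptyset$ and
$$A\;=\;x:(p\to\bot)\to\neg x:p .$$
A model falsifying $A$ would have $\bot\in\mathcal E(x\cdot x)$, so $A$ is valid. Take a Boolean valuation in which $t:B$ is true exactly when $B\ne\bot$. It falsifies $A$ and satisfies Sum, jD, j4, jB and j5. By Lemma 3.6(2), no term $s\cdot t$ occurs in $S_A$, so Lemma 3.1 requires no instance of jK. Hence $A$ has no proof.

Suppose that $\mathsf{JL}$ has jB. Put
$$G=((x+x)\cdot x):q,\qquad N=\neg x:\neg G,\qquad K=(c\cdot\bar?x):\neg\bot,$$
$$\mathcal{CS}=\{c:(N\to\neg\bot)\},\qquad A\;=\;x:(p\to q)\to(x:p\to K).$$
As $N\to\neg\bot$ is a tautology, $\mathcal{CS}$ is a constant specification and is true in every model. From $x:(p\to q)$ and $x:p$ we get $G$ by Sum and jK, then $\bar?x:N$ by jB, and then $K$ by $\mathcal{CS}$ and jK. So $A$ is valid by Lemma 2.1.

Define a Boolean valuation $v$ recursively. All propositional variables are true, $v(G)=v(K)=0$, and $v(t:B)=v(B)$ for every other formula $t:B$. Then $v$ satisfies $\mathcal{CS}$ and falsifies $A$ and $N$. We always have $v(t:B)\le v(B)$, with equality unless $t$ is a product. It follows that $v$ satisfies Sum, jT, jD, j4, jB and j5.

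An instance of jK can fail only if its final consequent is $G$ or $K$. Suppose that its three components lie in $S_A$. By Lemma 3.6(2), the implication being applied is $p\to q$ in the first case and $N\to\neg\bot$ in the second. The first case is impossible, because $(x+x):(p\to q)\notin S_A$ by Lemma 3.6(3). In the second case the antecedent $\bar?x:N$ is false, so the instance is true. By Lemma 3.1, $A$ has no proof. ∎

**Remark 3.2.** The step of [5] that fails is the simulation of Modus Ponens in its Theorem 3.4. Tableaux for $B$ and $B\to A$ are placed below the new root $\neg A$, where their applications of $(T\cdot)$ need no longer be permitted.

**Remark 3.3.** For $\mathsf{JT5}$ and $\mathsf{JT45}$ it matters that Theorem 3.3(1) concerns validity. Replace $\bar?$ by $?$ in the second example. The formula $A$ is then provable in these Hilbert systems, since jT and j5 lead from $G$ to $?x:N$. The same valuation argument shows that it has no $S_A$-tableau proof. Thus the extra assumption in Remark 3.1 cannot be dropped.

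### 3.3 $\Phi[\Theta]$-tableaux

Given $A$, let $\Phi=Sub(\{A\}\cup\mathcal{CS})$. For a set $\Theta\supseteq Tm(\Phi)$ closed under subterms, put
$$\Phi[\Theta]=\Phi\cup\{t:B\mid t\in\Theta,\ B\in\Phi\}.$$
Every implication in this set belongs to $\Phi$, and every member $t:B$ has $t\in\Theta$ and $B\in\Phi$. Hence $\Phi[\Theta]$ is $\Theta$-adequate, and all its terms lie in $\Theta$.

If $\mathcal{CS}$ is finite, let $u_0$ be a sum whose summands are a variable, all $t\in Tm(\Phi)$, and all terms $\circ t$ with $t\in Tm(\Phi)$ and $\circ$ a unary operation of $\mathsf{JL}$. Let $u_{n+1}=u_n+(u_n\cdot u_n)$.

**Theorem 3.5 (Completeness).** *A $\mathsf{JL}_{\mathcal{CS}}$-valid formula $A$ has a $\Phi[\Theta]$-tableau proof in each of the following cases:*

1. *$\mathsf{JL}$ does not have jD, and $\Theta=Tm(\Phi)$;*
2. *$\mathsf{JL}$ has jD, and $\Theta=Tm$;*
3. *$\mathsf{JL}$ has jD, $\mathcal{CS}$ is finite, and $\Theta$ is the set of subterms of $u_{|\Phi|+1}$.*

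*Proof.* Cases 1 and 2 are instances of Theorem 3.1.

In case 3, suppose that $A$ has no proof. By Lemmas 3.3–3.5, the structure $\mathcal M_\Theta=(\mathcal E,\mathcal V)$ falsifies $A$ and satisfies all required conditions except $\mathcal E4$. If $H\notin\Phi$, then no formula $\neg r:H$ lies in $\Gamma$. So the increasing sets $\mathcal E(u_0)\subseteq\dots\subseteq\mathcal E(u_{|\Phi|+1})$ agree outside $\Phi$, and $\mathcal E(u_n)=\mathcal E(u_{n+1})$ for some $n\le|\Phi|$. Call this set $W$. It is closed under Modus Ponens by $\mathcal E1$ and $\mathcal E2$, and it omits the idle formula $\bot$.

Replace each $\mathcal E(t)$ by $\mathcal E(t)\cap W$. This preserves $\mathcal E1$ and $\mathcal E2$ and secures $\mathcal E4$. It leaves the evidence sets of the summands of $u_0$ unchanged. Hence $\mathcal E3$ still holds, and the formulas of $\Phi$, including $A$, keep their truth values.

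An instance of $\mathcal E5$–$\mathcal E7$ asks for a formula $H$, equal to $t:B$ or $\neg t:B$, to lie in $\mathcal E(\circ t)$. If $H\notin\Phi$, then $H$ belonged to every old evidence set, including $W$, so it belongs to every new one. If $H\in\Phi$, then $\mathcal E(t)$, $\mathcal E(\circ t)$ and the truth value of $B$ are unchanged, so the instance still holds. We have obtained a $\mathsf{JL}_{\mathcal{CS}}$-model that falsifies $A$. ∎

## 4 Conclusion

One canonical structure $\mathcal M_U$ gives both results about $\mathsf{JL}^{\mathcal T}$-tableaux. Taking for $U$ the terms of the root proves completeness for the logics without jD and jB. Taking all terms proves cut elimination, with $(T\cdot)$ restricted, for every logic. For the logics with jD or jB the original restriction is too narrow for some constant specifications, and the same construction proves completeness with the larger sets of terms in Theorem 3.5.
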